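# Growing ReLU Networks Greedily: Reaching Zero Error Exactly and Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network grows greedily when neurons are added one at a time, existing weights stay frozen, and every addition lowers the training loss. For least squares on $n$ samples with $d$ outputs, Verbockhaven, Rudkiewicz, Chevallier and Charpiat showed that $O(n^3d\rho_1^2\ln(1/\varepsilon))$ such ReLU additions reach relative loss $\varepsilon$. Here $\rho_1$ compares the diameter of the inputs with their separation along the best direction. We prove that $O(n\rho_1)$ additions reach loss exactly zero, for any number of outputs, and that this is optimal. More generally, let $\rho\le\rho_1$ be the ratio of the largest to the smallest distance between inputs. In every fixed input dimension, the worst-case number of greedy additions needed to interpolate is of order
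$$n+\min\big(n\rho,\ \sqrt n\,\rho^{3/2}\big),$$
with no logarithmic gap. The construction deliberately overshoots the line search. Any method that uses exact line searches needs, in the worst case, the square of the second term merely to halve the loss.

## 1 Introduction

**The price of greedy growth.** Verbockhaven et al. (2024) grow a network by adding neurons wherever it cannot follow the functional gradient. Their Proposition 4.1 guarantees that greedy growth does not get stuck: with frozen weights, each new ReLU neuron can multiply the loss by at most
$$\gamma=1-\frac1{n^3d\,\rho_1^2},\qquad \rho_1=\frac{d_M}{d_m}.\tag{1}$$
Up to an arbitrarily small slack, $d_m$ is the smallest gap between the inputs projected on the best unit direction. The quantity $d_M$ is the diameter plus $d_m$, so $\rho_1\ge n$. Their Appendix D.4 suggests that the factor $n^3$ might be lowered, and observes that their argument cannot go below $n^2$. They obtain zero error in finitely many steps only by refitting existing weights. We ask how many neurons the greedy constraint really costs.

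**Interpolation and boosting.** Without the constraint, $n$ neurons interpolate any labels (Zhang et al., 2017). For scalar labels and inputs in general position in $\mathbb R^p$, $4\lceil n/p\rceil$ neurons suffice (Bubeck et al., 2020). These constructions do not control the loss of the partial networks. Bubeck et al. also boost single neurons, which gives an approximate fit on nearly orthogonal inputs. In that regime their networks can be smaller than ours. We require an exact fit on arbitrary distinct inputs.

**Conditioning of ReLU features.** Growth by line search is a form of matching pursuit (Mallat and Zhang, 1993), so an eigenvalue bound for a feature kernel gives a rate. For unit inputs with pairwise angles in $[\theta,\pi-\theta]$, Becchetti et al. (2026) bound the smallest eigenvalue of the ReLU kernel below by a multiple of $\theta^3/\ln^{3/2}n$. It follows that $O(n\theta^{-3}\ln^{3/2}n\cdot\ln(1/\varepsilon))$ additions reach relative loss $\varepsilon$. This is the best guarantee in terms of separation that we know from earlier work. On the same data we reach zero loss with $O(n+\sqrt n\,\theta^{-3/2}\ln^{3/2}n)$ additions.

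**Reflections instead of projections.** Square-root speed-ups from overshooting are familiar from successive over-relaxation (Young, 1954) and quantum search (Grover, 1996). Reflections have also been used in Kaczmarz methods (Steinerberger, 2021; Shao, 2021). We borrow this principle, and our lower bound adapts the hybrid argument of Bennett et al. (1997). The difficulty here is that only reflections along ReLU neurons are available, and that they must bring the residual exactly to zero.

In this article we:

- prove that greedy growth terminates, with a bound independent of the labels and of the output dimension (Theorem 4.1);
- show that no greedy method does better, up to a constant, in any fixed input dimension (Theorem 5.2);
- determine the optimal replacement for the factor (1), and show that line searches cannot achieve the faster bound (Proposition 3.1 and Theorem 5.2).

## 2 Main concepts

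### 2.1 Notations

The dataset $\mathcal D=\{x_1,\dots,x_n\}\subset\mathbb R^p$ consists of $n\ge2$ distinct points. Functions are identified with their restrictions to $\mathcal D$, and
$$\langle g,h\rangle=\frac1n\sum_{i}g(x_i)h(x_i),\qquad \|g\|^2=\langle g,g\rangle,\qquad \bar g=\langle g,1\rangle,\qquad g^\circ=g-\bar g .$$
If one argument takes values in $\mathbb R^d$, then $\langle g,h\rangle\in\mathbb R^d$. If both do, the product is the dot product. Euclidean norms are written $|\cdot|$.

Let $\sigma(s)=\max(s,0)$. A *neuron* is a function $h=\sigma(u)$ with $u$ affine. In particular, every affine function that is nonnegative on $\mathcal D$ is a neuron, including the constant $1$.

For a target $f^*$ and a current network $f$, the residual is $R=f^*-f:\mathcal D\to\mathbb R^d$ and the loss is $\mathcal L=\|R\|^2$. An *addition* replaces $R$ by $R-h\omega$, where $h$ is a neuron and $\omega\in\mathbb R^d$. It is *greedy* if it strictly decreases the loss. It is a *line search* if $\omega=\langle R,h\rangle/\|h\|^2$. The loss after $t$ additions is $\mathcal L_t$.

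The geometry enters through
$$\rho=\frac{\max_{i,k}|x_i-x_k|}{\min_{i\ne k}|x_i-x_k|},\qquad q=\min(p,\ln 2n),\qquad M(n,\rho)=\min\big(n\rho,\sqrt n\,\rho^{3/2}\big).$$
We call $\rho$ the *aspect ratio*. Note that $q\ge1$ and $M(n,q\rho)\le q^{3/2}M(n,\rho)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants $c_p,C_p$ may depend on $p$.

### 2.2 Approach

**Correlation.** For $R\neq0$, let
$$\mu(R)=\sup_{h\ne0\text{ neuron}}\frac{|\langle R,h\rangle|}{\|R\|\,\|h\|}.$$
A single addition removes at most a fraction $\mu(R)^2$ of the loss.

**The mean as a reserve.** The loss splits as $|\bar R|^2+\|R^\circ\|^2$. One constant neuron could remove the first term at any time, but we keep that term until the last step and call $|\bar R|$ the *reserve*. A residual with a large mean correlates well with some neurons, and this makes large greedy steps possible. We use such steps to transfer loss from $R^\circ$ to $\bar R$, while the total barely decreases. As the reserve grows, the transfer speeds up.

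**Atoms.** A neuron $\sigma(u)$ is *normalized* if $|u|\le1/2$ on $\mathcal D$. An *atom* is a function $\phi=c_1h_1+c_2h_2+c_3h_3$ with normalized neurons $h_k$ and $\sum_k|c_k|\le1$. Our atoms are built from the hat function
$$\Lambda(s)=\sigma(1-|s|)=\sigma(s+1)-2\sigma(s)+\sigma(s-1).\tag2$$

## 3 Expressivity gain of a single neuron

We start with what one addition can guarantee. The proof is in Appendix A.

**Proposition 3.1 (Contraction factor).** *Every nonzero residual satisfies $\mu(R)\ge c/M(n,\sqrt q\rho)$. Hence line searches along suitable neurons achieve*
$$\mathcal L_t\le\Big(1-\frac{c}{M(n,\sqrt q\rho)^2}\Big)^t\mathcal L_0 .$$

The branch $M^2=n(\sqrt q\rho)^3$ is the Euclidean counterpart of the rate implied by Becchetti et al. (2026). The branch $M^2=n^2q\rho^2$ is better for poorly separated data.

The proposition also applies inside a deep network. Take as inputs the activities feeding the layer to be grown, assumed distinct, and take as $R$ the desired update of the next pre-activations. The linearized gain $\sum_k\lambda_k^2$ of Verbockhaven et al. (2024, Proposition 3.2) vanishes when $R$ is orthogonal to the affine functions. Proposition 3.1 gives a positive gain for the non-linearized problem even then.

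## 4 Greedy growth reaches zero error

The main result is the following. Proofs for this section are in Appendix B.

**Theorem 4.1 (Finite termination).** *For every dataset, every output dimension and every initial residual, there is a sequence of at most*
$$C\big(n+M(n,q\rho)\big)$$
*greedy additions after which the loss is exactly zero.*

Two propositions carry the proof. The first says that, up to a constant function, any small multiple of a neuron can be added, even one that would increase $\|R^\circ\|$. The only exception is that the reserve can be doubled instead.

**Proposition 4.2 (Simulating an arbitrary addition).** *Let $a=|\bar R|>0$, let $h$ be a normalized neuron, and let $v\in\mathbb R^d$ satisfy $|v|\le a/100$. At least one of the following holds.*

*(A) For every $\varepsilon>0$, at most six greedy additions lead to a residual $R'$ with*
$$R'^\circ=(R-hv)^\circ,\qquad \|R'\|^2>\|R\|^2-\varepsilon,\qquad |\bar R'|\ge0.9a .$$

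*(B) At most $7\sqrt n$ greedy additions lead to a residual $R'$ with $|\bar R'|>2a$.*

The second provides the neurons to be simulated.

**Proposition 4.3 (Decomposition into atoms).** *Let $B=n+M(n,q\rho)$. There are an absolute constant $K\ge1$ and atoms $\phi_1,\dots,\phi_m$, depending only on the inputs, with $m\le Kn$ and $\|\phi_j\|^2\le1/B$, such that every $Z:\mathcal D\to\mathbb R^d$ satisfies:*

1. *$|\langle Z,\phi_j\rangle|\ge\|Z\|/(KB)$ for some $j$;*
2. *$Z=\sum_j\phi_jv_j$ for some $v_j\in\mathbb R^d$ with $\sum_j|v_j|\le KB\|Z\|$.*

In the parameters of (1), we obtain a better factor and finite termination together.

**Corollary 4.4.** *There is a sequence of greedy additions that reaches zero loss in at most $Cn\rho_1$ steps and satisfies, at every step,*
$$\mathcal L_t\le\Big(1-\frac{c}{n^2\rho_1^2}\Big)^t\mathcal L_0.$$

## 5 About optimality

The correlation of the initial residual limits every greedy method, whatever its look-ahead or computing power. Proofs for this section are in Appendix C.

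**Proposition 5.1 (Speed limits).** *Let $\mu=\mu(R_0)$. Every sequence of greedy additions satisfies $\mathcal L_t\ge(1-4\mu^2t^2)\mathcal L_0$. Every sequence of line searches satisfies $\mathcal L_t\ge(1-4\mu^2t)\mathcal L_0$.*

**Theorem 5.2 (Matching lower bounds).** *Let $p,d\ge1$, $n\ge5^p$ and $\rho\ge12\sqrt p\,n^{1/p}$, and write $M=M(n,\rho)$. There are $n$ points in $\mathbb R^p$ with aspect ratio at most $\rho$, and a nonzero residual, such that:*

1. *every sequence of greedy additions has $\mathcal L_t\ge(1-C_pt^2/M^2)\mathcal L_0$;*
2. *every sequence of line searches has $\mathcal L_t\ge(1-C_pt/M^2)\mathcal L_0$;*
3. *every sequence of additions has $\mathcal L_t>0$ for $t<n/(p+2)$.*

A volume comparison gives $n\le(2\rho+1)^p$ for every dataset. The hypothesis on $\rho$ therefore covers the whole feasible range, up to a factor depending on $p$. Combining the theorem with Proposition 3.1 and Theorem 4.1 gives the following.

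**Corollary 5.3 (Complexity of greedy growth).** *Fix $p$ and let $n,\rho$ be as in Theorem 5.2. In the worst case over residuals and over datasets of aspect ratio at most $\rho$:*

- *the best single addition removes a fraction $\Theta_p(M^{-2})$ of the loss;*
- *halving the loss takes $\Theta_p(M^2)$ line searches;*
- *reaching zero loss takes $\Theta_p(n+M)$ greedy additions.*

For $p=1$, the quantity $\rho_1$ is essentially the aspect ratio plus one, so both orders in Corollary 4.4 are optimal. For evenly spread inputs, where $\rho\asymp n^{1/p}$, the worst-case numbers of additions compare as follows.

| | $p=1$ | $p=2$ | fixed $p\ge3$ |
|---|---|---|---|
| Bound given by (1), to halve the loss | $\gtrsim n^5d$ | $\gtrsim n^5d$ | $\gtrsim n^5d$ |
| Line searches, to halve the loss | $\Theta(n^4)$ | $\Theta(n^{5/2})$ | $\Theta(n^{1+3/p})$ |
| Greedy additions, to reach zero loss | $\Theta(n^2)$ | $\Theta(n^{5/4})$ | $\Theta(n)$ |

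In this regime $1/M\asymp n^{-1/2-3/(2p)}$. The same exponent governs the approximation of zonoids and uniform approximation by shallow ReLU networks; see Siegel (2023) and the references there.

## 6 Conclusion

In fixed input dimension, requiring each frozen neuron to lower the loss costs an additive term $M(n,\rho)$ in the worst case. When $\rho=O(n^{1/3})$, the constraint changes the worst-case width by at most a constant factor.

We have not determined the exact dependence on a growing dimension. For $p\ge3$, $n\ge125$ and $\rho\ge21n^{1/3}$, embedding the three-dimensional example shows that Theorem 4.1 is sharp within a factor $C(\ln2n)^{3/2}$, uniformly in $p$. For smaller $\rho$, the gap between $n/(p+2)$ and $n$ also remains.

These results concern the training loss in exact arithmetic. Most additions in our construction lower the loss very slightly, and we make no claim about numerical stability or generalization.

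## References

- K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68, 1992.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
- L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
- C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- M. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12, 2016. arXiv:1107.0088.
- L. Grover. A fast quantum mechanical algorithm for database search. *STOC*, 1996.
- M. Kadets, V. Kadets. *Series in Banach Spaces*. Birkhäuser, 1997.
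- S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41, 1993.
- F. Narcowich, J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* 64, 1991.
- W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10, 1959.
- C. Shao. A deterministic Kaczmarz algorithm for solving linear systems. arXiv:2105.07736, 2021.
- J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- S. Steinerberger. Surrounding the solution of a linear system of equations from all sides. *Quart. Appl. Math.* 79, 2021.
- M. Verbockhaven, T. Rudkiewicz, S. Chevallier, G. Charpiat. Growing tiny networks: spotting expressivity bottlenecks and fixing them optimally. *TMLR*, 2024. arXiv:2405.19816.
- D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 1954.
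- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

**Appendix outline**

- Appendix A studies random hats and proves Proposition 3.1.
- Appendix B proves the termination results of Section 4.
- Appendix C proves the lower bounds of Section 5.

## A Proofs of Section 3

### A.1 Random hats

Translate and rescale the inputs so that $x_1=0$, the smallest distance is $1$ and the diameter is $\rho$. Let $w\sim\mathcal N(0,6qI_p)$, and let $b$ be independent and uniform on $[0,1]$. Set
$$u(x)=w\cdot x+b,\qquad \psi_j=\Lambda(u-j),\qquad \mathcal J=\{j\in\mathbb Z:\psi_j\ne0\text{ on }\mathcal D\}.$$
At each input at most two hats are nonzero, and their values sum to $1$. Hence
$$|\mathcal J|\le2n,\qquad\sum_j\|\psi_j\|^2\le1.\tag3$$

The next lemma follows the Fourier method for interpolation matrices of Narcowich and Ward (1991) and Ball (1992).

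**Lemma A.1.** *Every $Z:\mathcal D\to\mathbb R^d$ satisfies $\mathbb E\sum_j|\langle Z,\psi_j\rangle|^2\ge\|Z\|^2/(4\pi n)$.*

*Proof.* It suffices to treat one output coordinate, with values $z_1,\dots,z_n$. Summing over $j$ and averaging over $b$ amounts to integrating over all shifts of the hat. Plancherel's identity, followed by the expectation over $w$, gives
$$\mathbb E\sum_j\langle z,\psi_j\rangle^2=\frac1{2\pi n^2}\int_{\mathbb R}\hat\Lambda(\xi)^2\sum_{i,k}z_iz_k\,e^{-3q\xi^2|x_i-x_k|^2}\,d\xi,\qquad \hat\Lambda(\xi)=\frac{\sin^2(\xi/2)}{(\xi/2)^2}.$$
The integrand is nonnegative. We claim that for $|\xi|\ge1$ the off-diagonal entries in each row of the Gaussian matrix sum to at most $1/2$.

If $q=\ln2n$, each of them is at most $1/(2n)$. If $q=p$, a volume comparison shows that at most $(2l+3)^p\le5^{lp}$ inputs lie at a distance in $[l,l+1)$ from a given input. The sum is then at most $\sum_{l\ge1}(5e^{-3})^{lp}\le1/3$. This proves the claim.

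The quadratic form is therefore at least $\frac12\sum_iz_i^2$ for $|\xi|\ge1$. On $1\le|\xi|\le2$ we have $\hat\Lambda^2\ge\sin^4(1)>1/2$. Restricting the integral to that set proves the lemma. ∎

### A.2 Proposition 3.1

Expand $\psi_j$ by (2), taking $s=u-j$ when $j\ge0$ and $s=j-u$ when $j<0$. In both cases the three neurons lie between $0$ and $g_j=\sigma(|u|+1-|j|)$. Thus
$$|\langle R,\psi_j\rangle|\le4\mu(R)\,\|R\|\,\|g_j\|.$$
At every input, (3) gives
$$\sum_{j\in\mathcal J}g_j^2\le\min(2n,\,2|u|+3)\,(|u|+1)^2 .$$
Each $w\cdot x_i$ is a centered Gaussian of variance at most $6q\rho^2$. The expectation of the right side is therefore at most $Cq\rho^2\min(n,\sqrt q\rho)$.

Lemma A.1 now yields $1\le C\mu(R)^2M(n,\sqrt q\rho)^2$. A line search along $h$ lowers the loss by $|\langle R,h\rangle|^2/\|h\|^2$, which gives the rate. ∎

## B Proofs of Section 4

### B.1 Proposition 4.2

Write $h=\sigma(u)$ with $|u|\le1/2$ on $\mathcal D$. If $v=0$ or $u$ is constant on $\mathcal D$, then (A) holds with $R'=R$. Otherwise, rotate the output coordinates so that $v$ points along the first axis.

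**Moves.** We use two kinds of moves that preserve the loss:

- replacing $\bar R$ by a vector of the same norm;
- replacing the first coordinate $r$ of the residual by its reflection $S_gr=r-2\langle r,g\rangle g/\|g\|^2$, where $g\neq0$ is a neuron.

For $0<\delta<1$, the *damped* version of the first move multiplies the new mean by $1-\delta$. The damped version of the second replaces the factor $2$ by $2-\delta$. A damped move is either a greedy addition or does nothing, in which case it is skipped. The outcome of a fixed sequence of moves is continuous in $\delta$ at $0$.

**Reduction.** We must add $-|v|\sigma(u)$ to the first coordinate, up to a constant.

If $u$ does not change sign on $\mathcal D$, this function equals $\lambda u$ with $|\lambda|\le a/100$. We call this the *affine case* and set $\alpha=0$.

Otherwise, use $\sigma(-u)=\sigma(u)-u$ and replace $u$ by $-u$ if necessary. We may then assume that $\bar u\le0$ and that the function to be added is
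$$\alpha h+\lambda u,\qquad h=\sigma(u)\ne0,\qquad|\alpha|,|\lambda|\le a/100 .$$

In both cases let $s=\|u^\circ\|\in(0,1/2]$ and $e=u^\circ/s$. Then $1,e$ are orthonormal, and $|e|\le\min(1/s,\sqrt n)$ on $\mathcal D$. Let $P$ be the orthogonal projector onto their span.

The first move sets the mean to $(a_0,0,\dots,0)$ with $a_0=\pm a$. From then on only the first coordinate is modified. Call it $r$ and write $Pr=a_0+\eta e$. The number $\eta$ does not depend on the sign of $a_0$, so we choose that sign to have $a_0\eta\le0$.

**Rotations.** If $|\theta|\le\max(s,n^{-1/2})$, the affine function $g=\cos(\theta/2)+e\sin(\theta/2)$ is nonnegative on $\mathcal D$, because $|\tan(\theta/2)|\le|\theta|$. It is therefore a neuron. The product $Q_\theta=S_gS_1$ costs two moves. It rotates the plane $\operatorname{span}(1,e)$ by the angle $\theta$ and fixes its orthogonal complement.

**Alternative (B).** Suppose that $\|Pr\|>2a$, or that we are not in the affine case and $\|PS_hr\|>2a$. In the latter situation, first apply $S_h$. At most $\lceil\frac\pi2\sqrt n\rceil$ rotations then turn the component in the plane into a constant of absolute value greater than $2a$. The total number of moves is at most $4+\pi\sqrt n\le7\sqrt n$. A small damping gives (B).

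From now on we assume that neither situation occurs. In particular $|\eta|\le2a$.

**Setting the coefficient of $h$.** This step is omitted in the affine case. Write $Ph=h_0+h_1e$, where $h_0=\bar h>0$. Since $\langle h,u\rangle=\|h\|^2$ and $\bar u\le0$,
$$sh_1=\|h\|^2-h_0\bar u\ge\|h\|^2.\tag4$$
We also have $sh_1\ge h_0(h_0-\bar u)$. Moreover, $|u|\le1/2$ gives
$$h_0-\bar u=\tfrac12\big(\overline{|u|}-\bar u\big)\ge\|u\|^2\ge s^2 .$$
Hence $h_0\le h_1/s$, and
$$\|Ph\|\le2h_1/s.\tag5$$

Let $y=PS_hr$, so that $\|y\|\le2a$. Let $J$ be the quarter turn of the plane, with $J1=e$ and $Je=-1$. For $|\theta|\le\theta_0:=s/100$, four moves produce
$$S_hQ_\theta S_hr=r+S_h\Delta_\theta=r+\Delta_\theta+F(\theta)h,$$
where
$$\Delta_\theta=(\cos\theta-1)y+\sin\theta\,Jy,\qquad F(\theta)=-\frac{2\langle\Delta_\theta,h\rangle}{\|h\|^2}.$$
Note that $\|S_h\Delta_\theta\|=\|\Delta_\theta\|\le\theta_0\|y\|\le0.02as$.

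The difference $y-Pr$ is a multiple of $Ph$, and $\langle JPh,h\rangle=0$. By the choice of the sign of $a_0$,
$$|\langle Jy,h\rangle|=|a_0h_1-\eta h_0|\ge ah_1 .$$
On the other hand, (5) gives
$$|(\cos\theta_0-1)\langle y,h\rangle|\le\frac{\theta_0^2}2\cdot2a\cdot\frac{2h_1}s=0.02\,\theta_0ah_1 .$$
So the two numbers $\langle\Delta_{\pm\theta_0},h\rangle$ have opposite signs and absolute values at least $0.9\,\theta_0ah_1$. By (4), $F(\theta_0)$ and $F(-\theta_0)$ have opposite signs and absolute values at least $0.018a>|\alpha|$.

Now damp all five moves made so far. Their outcome has the form $r+\Delta_{\theta,\delta}+F_\delta(\theta)h$. Here $F_\delta(\theta)$ is the sum of the two coefficients given to $h$, and $\Delta_{\theta,\delta}\in\operatorname{span}(1,e)$ collects the other terms. Both are jointly continuous in $(\theta,\delta)$, and at $\delta=0$ they equal $F(\theta)$ and $\Delta_\theta$.

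For every small enough $\delta>0$, the intermediate value theorem thus gives $\theta\in[-\theta_0,\theta_0]$ with $F_\delta(\theta)=\alpha$. At most five greedy additions have then produced
$$r_1=r+\alpha h+\Delta,\qquad\Delta\in\operatorname{span}(1,e),\qquad\|\Delta\|,\ \|r_1-r\|\le0.03as.\tag6$$
In the affine case, the damped first move alone gives (6).

**Setting the coefficient of $u$.** Let $\beta=\lambda s-\langle\Delta,e\rangle$, so that $|\beta|\le0.04as\le0.02a$. Write $Pr_1=a_1+\eta_1e$. By (6), $|a_1|\ge0.985a$ and $|\eta_1|\le2.015a$. Therefore
$$a_1^2+\eta_1^2-(\eta_1+\beta)^2\ge0.88a^2 .$$
Let $a_2$ be the square root of the left side whose sign is opposite to that of $a_1$, and set
$$r_2=r_1+\big((1-\delta)a_2-a_1\big)+\beta e .$$
On $\mathcal D$ we have $|\beta e|\le0.04a<|a_1|$. So the affine function $r_2-r_1$ has constant sign, and is a multiple of a neuron. This addition is greedy, because
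$$\|r_2\|^2=\|r_1\|^2-\big(1-(1-\delta)^2\big)a_2^2 .$$

By construction $r_2^\circ=(r+\alpha h+\lambda u)^\circ$. The final reserve is $(1-\delta)|a_2|$, which is at least $0.9a$ for small $\delta$. The total decrease of the loss tends to $0$ with $\delta$. This proves (A). ∎

### B.2 Proposition 4.3

We use the following result, which extends that of Batson et al. (2012).

> **Sparsification** (de Carli Silva et al., 2016; Theorem 3 in the arXiv version). Let $A_1,\dots,A_l$ be symmetric positive semidefinite $N\times N$ matrices with sum $A$, and let $0<\varepsilon<1$. There are $y_j\ge0$, of which $O(N/\varepsilon^2)$ are nonzero, such that $A\preceq\sum_jy_jA_j\preceq(1+\varepsilon)A$.

**Random atoms.** Take the hats of Appendix A.1 and let $L=\max_{i,k}w\cdot(x_i-x_k)$. We have $\mathbb EL^3\le C(q\rho)^3$. When $q=p$, this follows from $L\le\rho|w|$. When $q=\ln2n$, it follows because $L$ is a maximum of $n^2$ centered Gaussians of variance at most $6q\rho^2$.

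We have $|\mathcal J|\le\min(2n,L+3)$, and $|u-j|\le L+1$ on $\mathcal D$ for $j\in\mathcal J$. By (2), $\psi_j/W$ is an atom for $W=8(L+2)$. For $j\in\mathcal J$, define
$$\phi_j=\frac{\psi_j}{\sqrt{W^2+B\|\psi_j\|^2}},\qquad\nu_j=4\pi n\big(W^2+B\|\psi_j\|^2\big).$$
Each $\phi_j$ is an atom with $\|\phi_j\|^2\le1/B$. Let $\Pi_j$ be the operator $z\mapsto\langle z,\phi_j\rangle\phi_j$ on scalar functions. Lemma A.1 and (3) give
$$\mathbb E\sum_j\nu_j\Pi_j\succeq I,\qquad\mathbb E\sum_j\nu_j\le4\pi n\big(\mathbb E[\,|\mathcal J|W^2]+B\big)\le C\big(M(n,q\rho)^2+nB\big)\le CB^2 .$$

**A finite family.** Consider the block-diagonal random matrix $\sum_j\nu_j(\Pi_j\oplus1)$, of size $n+1$. It is integrable, so its expectation is a convex combination of finitely many of its realizations. Apply sparsification with $\varepsilon=1/2$ to the resulting finite sum. After relabeling, we obtain $m\le Kn$ atoms and weights $\nu_j>0$ such that
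$$G:=\sum_{j=1}^m\nu_j\Pi_j\succeq I,\qquad\sum_{j=1}^m\nu_j\le K^2B^2 .$$

Let $G$ act on each output coordinate. The first assertion follows from $\sum_j\nu_j|\langle Z,\phi_j\rangle|^2\ge\|Z\|^2$.

For the second, set $v_j=\nu_j\langle G^{-1}Z,\phi_j\rangle$. Then $\sum_j\phi_jv_j=Z$, and the Cauchy–Schwarz inequality gives
$$\sum_j|v_j|\le\Big(\sum_j\nu_j\Big)^{1/2}\langle G^{-1}Z,Z\rangle^{1/2}\le KB\|Z\|.\qquad∎$$

### B.3 Theorem 4.1

Take $B$, $K$ and the atoms from Proposition 4.3. Set $\zeta=1/(200K)$ and $\kappa=\zeta/K$. We track the relative reserve $\chi=|\bar R|/\|R\|\le1$, and we stop if the residual ever vanishes.

**Phase 1: creating a reserve.** By Proposition 3.1, some neuron $h\neq0$ has $|\langle R,h\rangle|\ge c\|R\|\|h\|/B$. Since $h\ge0$, we have $\bar h\ge\|h\|/\sqrt n$. A line search along $h$ therefore moves the mean by at least $c\|R\|/(B\sqrt n)$. So either before or after this addition, $\chi\ge c/B^2$.

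**Phase 2: increasing the reserve.** While $\|R^\circ\|>\zeta\|R\|$, perform the following round.

Let $a=|\bar R|$. Choose an atom $\phi=\sum_{k=1}^3c_kh_k$ of the family such that $g=\langle R^\circ,\phi\rangle$ satisfies $|g|\ge\kappa\|R\|/B$. Set $v=\kappa a\,g/|g|$. Then $|v|\|\phi\|^2\le\kappa a/B\le|g|$, so
$$\|(R-\phi v)^\circ\|^2\le\|R^\circ-\phi v\|^2\le\|R^\circ\|^2-|v||g|\le\|R^\circ\|^2-\frac{\kappa^2a\|R\|}B.\tag7$$

Apply Proposition 4.2 successively to the three pairs $(h_k,c_kv)$. As long as (A) is used, the reserve before each application is at least $0.81a$. The hypothesis of the proposition then holds, since $|c_kv|\le a/200$. Let $\chi'$ be the relative reserve at the end of the round.

- If (B) is available at one of the three applications, use it and end the round. The reserve exceeds $1.6a$ and the loss has not increased, so $\chi'\ge1.6\chi$.
- Otherwise, use (A) three times, with a total decrease of the loss below $\kappa^2a\|R\|/(2B)$. By (7), the squared reserve increases by at least that amount. Hence $\chi'^2\ge\chi^2+\kappa^2\chi/(2B)$.

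In particular, $\chi$ never decreases. There are $O(\ln B)$ rounds with $\chi'\ge1.6\chi$, and each costs $O(\sqrt n)$ additions. Every other round costs at most $18$ additions and satisfies
$$\chi'-\chi=\frac{\chi'^2-\chi^2}{\chi'+\chi}\ge\frac{\kappa^2}{6B}.$$
There are thus $O(B)$ such rounds. Since $n\le B$, the phase ends after $O(B+\sqrt n\ln B)=O(B)$ additions.

**Phase 3: exact cancellation.** Let $R$ now denote the residual at the start of this phase, and let $Z=R^\circ$. Then $\|Z\|\le\zeta\|R\|$. If $Z=0$, one constant neuron finishes the proof, so assume $Z\ne0$.

Write $Z=\sum_j\phi_jv_j$ as in Proposition 4.3. Split each nonzero term into $\lceil|v_j|/\|Z\|\rceil$ equal pieces. This gives $Z=U_1+\dots+U_N$ with $N\le2KB$. Each piece has the form $\phi v$ with $|v|\le\|Z\|$, and
$$\sum_k\|U_k\|^2\le\frac{\|Z\|}B\sum_j|v_j|\le K\|Z\|^2 .$$

We order the pieces by a classical rearrangement argument (see Kadets and Kadets, 1997). The functions $V_k=U_k-Z/N$ sum to zero, and $\sum_k\|V_k\|^2\le K\|Z\|^2$. If those already chosen sum to $V$, the remaining ones sum to $-V$. One of them therefore has a nonpositive inner product with $V$, and we choose it next. In this order, every partial sum of the $V_k$ has squared norm at most $K\|Z\|^2$. Consequently
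$$\|Z-U_1-\dots-U_k\|\le(1+\sqrt K)\|Z\|\qquad(0\le k\le N).\tag8$$

Subtract the pieces in this order, using three applications of Proposition 4.2 for each. We show by induction that (A) can always be used, with tolerance $\varepsilon=\|R\|^2/(30N)$.

Before any application, the current residual has norm between $0.9\|R\|$ and $\|R\|$. A partly subtracted piece contributes at most $\|Z\|$ in norm. By (8), the centered part of the current residual thus has norm at most
$$(2+\sqrt K)\|Z\|\le3K\zeta\|R\|<0.02\|R\| .$$
So the current reserve exceeds $0.8\|R\|$. The output vector to be used has norm at most $\|Z\|\le\|R\|/200$, and the proposition applies. Alternative (B) is impossible, because greedy additions cannot produce a mean of norm greater than $\|R\|$. Hence (A) holds, which completes the induction.

After at most $18N$ additions, the centered part is $(Z-\sum_kU_k)^\circ=0$. The residual is then constant, and one constant neuron removes it. The three phases together use $O(B)$ additions. ∎

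### B.4 Corollary 4.4

Project the inputs on the unit direction that defines $d_m$. The projected points are distinct and have aspect ratio at most $\rho_1$. Neurons of the projection are neurons of the original inputs, so we may apply the previous results with $p=q=1$.

Proposition 3.1 gives the factor $\gamma_1=1-c/(n\rho_1)^2$. Theorem 4.1 gives an integer $T\le Cn\rho_1$ such that any residual can be removed by at most $T$ greedy additions.

Perform $T$ line searches, stopping early if the loss vanishes, and then apply Theorem 4.1. The sequence has length at most $2T$. At each step,
$$\mathcal L_t\le\gamma_1^{\min(t,T)}\mathcal L_0\le\gamma_1^{t/2}\mathcal L_0 ,$$
and $\sqrt{\gamma_1}\le1-c/(2n^2\rho_1^2)$. ∎

## C Proofs of Section 5

### C.1 Proposition 5.1

Normalize so that $\|R_0\|=1$, and write $R_{k+1}=R_k-h_k\omega_k$ with $\|h_k\|=1$. Expanding $\|R_t-R_0\|^2\ge0$ gives
$$1-\mathcal L_t\le2\langle R_0-R_t,R_0\rangle\le2\mu\sum_{k<t}|\omega_k|.\tag9$$

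**Line searches.** Here $\sum_{k<t}|\omega_k|^2=1-\mathcal L_t$. By (9) and the Cauchy–Schwarz inequality, $1-\mathcal L_t\le2\mu\sqrt{t(1-\mathcal L_t)}$. This gives $1-\mathcal L_t\le4\mu^2t$.

**Greedy additions.** Let $v_k=\langle R_k,h_k\rangle$. Step $k$ changes the loss by $|v_k-\omega_k|^2-|v_k|^2<0$. Hence $|\omega_k|\le2|v_k|$, and $v_k-\omega_k=A_kv_k$ for some $d\times d$ matrix $A_k$ of operator norm at most $1$.

Consider the linear map
$$T_kZ=Z-h_k(I-A_k)\langle Z,h_k\rangle .$$
It acts as $A_k$ on the component along $h_k$ and as the identity on the orthogonal complement, so it is a contraction. It satisfies $T_kR_k=R_{k+1}$ and $\|T_kR_0-R_0\|\le2\mu$. Therefore
$$\|R_{k+1}-R_0\|\le\|R_k-R_0\|+2\mu .$$
It follows that $\|R_k-R_0\|\le2k\mu$, and so $|v_k|\le(2k+1)\mu$. Summing gives $\sum_{k<t}|\omega_k|\le2\mu t^2$, and (9) concludes the proof. ∎

### C.2 Theorem 5.2

We construct a scalar residual $r$. For $d>1$, we place it in the first output coordinate, which leaves $\mu$ unchanged.

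**Parameters.** Set
$$D=\Big\lfloor\frac\rho{6\sqrt p}\Big\rfloor,\qquad n'=\lfloor n/5^p\rfloor,\qquad\ell=\min(n',D).$$
The hypotheses give $D^p\ge n$, $D\ge\rho/(12\sqrt p)$ and $n'\ge1$.

For $p\ge2$, let $m$ be the largest power of two such that $\ell m^{p-1}\le n'$. For $p=1$, let $m=1$; in that case $\ell=n'$ and the variable $y$ below is absent. In all cases,
$$2^{1-p}n'\le\ell m^{p-1}\le n',\qquad m\le D.$$
To check the last inequality, note that $m=1$ if $\ell=n'$, and that $Dm^{p-1}\le n\le D^p$ otherwise.

**Inputs.** Take all integer points $(k,y)$ such that
$$|k|\le\ell\ \text{ or }\ \ell+D<|k|\le2\ell+D,\qquad y\in\{-m,\dots,2m-1\}^{p-1}.$$
There are $(4\ell+1)(3m)^{p-1}\le n$ of them, all in $\{-3D,\dots,3D\}^p$. Add further points of this grid until there are exactly $n$. The aspect ratio is at most $6D\sqrt p\le\rho$.

**Residual.** We use the Rudin–Shapiro polynomials (Rudin, 1959), defined by
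$$P_0=Q_0=1,\qquad P_{j+1}=P_j+z^{2^j}Q_j,\qquad Q_{j+1}=P_j-z^{2^j}Q_j .$$
The polynomial $P_j$ has $2^j$ coefficients, all equal to $\pm1$. On the unit circle, $|P_j|^2+|Q_j|^2=2^{j+1}$ by the parallelogram identity. Taking tensor products gives signs $\tau_y$, indexed by $Y=\{0,\dots,m-1\}^{p-1}$, such that
$$\Big|\sum_{y\in Y}\tau_ye^{\mathrm i\beta\cdot y}\Big|\le(2m)^{(p-1)/2}\qquad\text{for all }\beta\in\mathbb R^{p-1}.\tag{10}$$

Let $g_k=(-1)^k\Lambda(k/\ell)$. Define
$$r(k,y)=\tau_y\,(g_{k-1}-2g_k+g_{k+1})\qquad\text{for }|k|\le\ell,\ y\in Y,$$
and set $r=0$ at all other inputs. The signs of the $g_k$ alternate, so $|r(k,y)|\ge2\Lambda(k/\ell)\ge1$ when $|k|\le\ell/2$ and $y\in Y$. Hence
$$\sum_{\mathcal D}r^2\ge\ell m^{p-1}.\tag{11}$$

**Correlation with a neuron.** A neuron that does not depend on $k$ is orthogonal to $r$. Any other neuron is, up to a positive factor, $h(k,y)=\sigma(\pm k-u(y))$ with $u$ affine. Summation by parts, (2) and the evenness of $g$ give
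$$\sum_{\mathcal D}rh=\sum_{y\in Y}\tau_y\,\Gamma(u(y)),\qquad\Gamma(s)=\sum_kg_k\Lambda(s-k).$$

The Fourier transform of $\Gamma$ is $\hat\Lambda(\xi)\sum_k\Lambda(k/\ell)e^{-\mathrm ik(\xi+\pi)}$. The second factor is a Fejér kernel, so $\hat\Gamma$ is nonnegative and integrable. Since $\Gamma(0)=1$, Fourier inversion expresses $\Gamma(s)$ as an average of $e^{\mathrm i\xi s}$ over a probability distribution of $\xi$. By (10),
$$\Big|\sum_{\mathcal D}rh\Big|\le(2m)^{(p-1)/2}.\tag{12}$$

**Norm of a correlated neuron.** The function $\Gamma$ vanishes outside $(-\ell,\ell)$. If $\sum_{\mathcal D}rh\ne0$, there is therefore some $y_0\in Y$ with $u(y_0)<\ell$.

Starting from $y_0$, move each coordinate by $0,\dots,m-1$ steps in a direction along which $u$ does not increase. This gives $m^{p-1}$ points $y\in\{-m,\dots,2m-1\}^{p-1}$ with $u(y)<\ell$. For each of them, $h(k,y)\ge D$ at the $\ell$ values of $k$ with $\ell+D<\pm k\le2\ell+D$. Thus
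$$\sum_{\mathcal D}h^2\ge D^2\ell m^{p-1}.\tag{13}$$

**Conclusion.** Combining (11), (12) and (13),
$$\mu(r)^2\le\frac{2^{p-1}}{D^2\ell^2m^{p-1}}\le\frac{4^{p-1}}{D^2\ell n'}\le\frac{C_p}{\rho^2\,n\min(n,\rho)}=\frac{C_p}{M^2}.$$

The values on $\mathcal D$ of a scalar network with $t$ neurons depend in a locally Lipschitz way on $t(p+2)$ parameters. When $t(p+2)<n$, they form a null subset of $\mathbb R^n$. The function $\mu$ is continuous away from $0$. We may therefore perturb $r$ so that it avoids these finitely many null sets, while keeping $\mu(r)^2\le2C_p/M^2$.

The third assertion holds for the perturbed residual, and the first two follow from Proposition 5.1. ∎
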